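# Fundamental Limits of Linearization-Based Quantized Control Under DoS Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what linearization-based control can achieve over a finite-rate channel under Denial-of-Service (DoS) attacks. The plant is a discrete-time nonlinear system. The designer knows its linearization, which is invertible and unstable, and a bound of order $p>1$ on the remainder. Packet losses are limited only cumulatively, so the attacker can save up for arbitrarily long bursts. Apart from cases of equality, we find the minimum data rate and the tolerable attack level in closed form. The rate can be strictly higher than the known bound for linear plants, however small the remainder is, and even stable modes may consume bits. At every rate above the minimum, a scheme without acknowledgments attains the largest guaranteed region of attraction, up to a factor independent of the attacker's initial budget. For hyperbolic linearizations and integer $p$, the lower bound on the rate persists when the nonlinear model is known up to an arbitrarily small $C^p$ error. We also find, under a genericity condition, the minimum rate for controllers that apply zero input during attacks, in the limit of infrequent bursts.

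## I. Introduction

A communication channel in a feedback loop carries finitely many bits, and an adversary may block it. The first limitation is described by the data rate theorem, which holds for linear plants [1] and, locally, for nonlinear plants [2]. In both cases the threshold is the sum of the logarithms of the unstable eigenvalue moduli. The second limitation is commonly modeled by *Denial-of-Service (DoS) attacks* of bounded average frequency and duration [3], against which predictors are effective [4].

The two limitations have been studied together for linear plants [5], [6]. Let $a_1\ge\dots\ge a_n$ be the base-2 logarithms of the eigenvalue moduli, and let $\rho$ be the fraction of packets that can be lost. The modewise bounds of [5] add up to

$$R_{\rm lin}=\frac1{1-\rho}\sum_{i=1}^n[a_i]^+$$

bits per sample. For nonlinear plants, sufficient rates in terms of Lipschitz constants are given in [7], [8].

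Our starting point is the work of Kato, Cetinkaya, and Ishii [7]. They design the feedback gain by linearization, and they constrain the attacker only on intervals that begin at time zero. They obtain a sufficient stability condition and an inner estimate of the region of attraction. They leave open the explicit trade-off between data rate and DoS tolerance for nonlinear plants, and the true dependence of the region of attraction on the attack.

We answer both questions for designs that must work for every plant with a given unstable, invertible linearization and a given remainder bound of order $p>1$. The minimum rate is

$$R^*=\sum_{i=1}^n\Big[a_i+\frac{\rho}{1-\rho}\max\Big\{a_i,\frac{a_1}{p}\Big\}\Big]^+. \tag{1}$$

The reason for the gap between $R^*$ and $R_{\rm lin}$ is as follows. An attacker who stays silent accumulates a long burst. During that burst, the remainder generated by *any* mode can be amplified by the *fastest* mode. Every mode must therefore be driven to zero at a definite exponential rate, even if no attack ever occurs.

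The results are the following.

1. Rates above $R^*$ suffice if the uncontrollable modes decay faster than an explicit threshold. Both conditions are necessary up to equality (Theorem 1).
2. Under these conditions, the largest guaranteed region of attraction is, up to constant factors, the unit ball of an explicit norm. Additional bits enlarge it by at most a factor independent of the initial attack budget (Theorem 2).
3. For hyperbolic linearizations and integer $p\ge2$, an accurate nonlinear model does not help locally. Below $R^*$, every design fails under some arbitrarily $C^p$-small perturbation (Theorem 3).
4. If the input is zero during losses, as in [7], then under a genericity condition there is a lower bound $R_0\ge R^*$ that depends on the input matrix. It is tight for sufficiently infrequent bursts (Theorem 4).

Several tools come from earlier work. We use volume counting as in [1], [2], zooming as in [9], and prediction as in [4], [5]. Signaling through the plant appears in [10], and inferring losses from the state in [11]. It is known that a *prescribed* decay rate makes slow stable modes consume bits [12], and that uncertainty in the *linear* part raises the required rate [13]. Our lower bounds prescribe no decay, and the linear part is known exactly.

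Section II formulates the problem, and Section III constructs the control scheme. Section IV contains the theorems, Section V an example, and Section VI concluding remarks. The lemmas are proved in the appendices.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, and $[a]^+=\max\{a,0\}$. Volume means outer Lebesgue measure. The symbols $c,C$ denote positive constants and $\pi(\cdot)$ a positive polynomial. They may change from line to line.

## II. Problem Formulation

### A. Nonlinear Networked Control System

We work with the sampled plant

$$x_{k+1}=Ax_k+Bu_k+g(x_k,u_k),\qquad x_k\in\mathbb R^n,\ u_k\in\mathbb R^m. \tag{2}$$

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$, with multiplicity and in order of decreasing modulus. We call $a_i:=\log_2|\lambda_i|$ the *exponents*.

**Assumption 1.** The matrix $A$ is invertible and $a_1>0$.

**Assumption 2.** Constants $p>1$, $L>0$, and $\delta>0$ are given. The remainder is an unknown member of the class $\mathcal G$ of maps satisfying
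$$|g(x,u)|\le L(|x|+|u|)^p\quad\text{for }|x|,|u|\le\delta .$$

Sampling a $C^2$ vector field at an equilibrium gives an invertible $A$ and such a bound with $p=2$.

Let $X_a$ be the real spectral subspace of $A$ for the exponent $a$, and let $P_a$ be the spectral projection onto it. Symbols such as $X_{\le a}$ and $P_{\ge a}$ denote the corresponding sums.

### B. Data Rate Limitation

At time $k$ the encoder sends one of $M$ symbols, so the rate is $R:=\log_2M$. We set $\theta_k=1$ if the symbol is lost and $\theta_k=0$ if it is delivered. The symbol may be any function of $x_0,\dots,x_k$ and $\theta_0,\dots,\theta_{k-1}$. If it is a function of the states alone, no acknowledgments are used. The input $u_k$ may be any function of $\theta_0,\dots,\theta_k$ and the symbols delivered up to time $k$. We call such an encoder and controller a *scheme*.

### C. Cumulatively Constrained DoS Attacks

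Let $\chi_k:=\sum_{j<k}\theta_j$ and $s_k:=k-\chi_k$ count losses and deliveries.

**Assumption 3.** Constants $\kappa\ge0$ and $\rho\in(0,1)$ are given, and $\chi_k\le\kappa+\rho k$ for all $k$.

Define
$$r:=\frac\rho{1-\rho},\qquad \alpha:=\frac{a_1}p,\qquad b_k:=\Big\lfloor\frac{\kappa}{1-\rho}+rs_k\Big\rfloor-\chi_k .$$
Assumption 3 says exactly that $b_k\ge0$ for all $k$. Thus the *reserve* $b_k$ is the longest burst that can begin at time $k$. A loss lowers it by one, and $N$ deliveries add at most $rN+1$ to it.

Let $\theta^{(k)}$ be the attack that delivers the first $k$ packets, blocks the next $b_k=rk+O(1)$ packets, and then stops.

**Definition 1.** A scheme is *safe from* $\mathcal X\subset\mathbb R^n$ if
$$|x_k|\le\delta,\quad |u_k|\le\delta\qquad\text{for all }k \tag{3}$$
holds for every $x_0\in\mathcal X$, every $g\in\mathcal G$, and every admissible attack. If, in addition, these trajectories converge to zero exponentially and uniformly, the scheme *stabilizes from* $\mathcal X$. We then call $\mathcal X$ a *guaranteed region of attraction*.

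**Remark 1.** In [7], the number and the total duration of attacks in $[0,t]$ are at most $\kappa_F+\rho_Ft$ and $\kappa_D+\rho_Dt$. With sampling period $T$, this gives Assumption 3 with $\rho=\rho_D+\rho_FT$ and $\kappa=\kappa_F+\kappa_D/T$. Conversely, if $\kappa_F\ge1$, that attacker can block $rk-O(1)$ consecutive packets from time $k$. It pays for each loss after the first either by an impulsive attack or by prolonging the current attack by $T$. The necessity part of Theorem 1 uses only such bursts, so its thresholds also hold for that attack model.

## III. Quantized Control Based on the Attack Reserve

### A. A Family of Norms

Let $d$ be the size of the largest Jordan block among the eigenvalues of modulus $|\lambda_1|$, and put $w_b:=(1+b)^{d-1}2^{a_1b}$. Then
$$w_0=1,\qquad \|A^b\|\le Cw_b,\qquad 2^{a_1i}w_b\le w_{b+i}\le w_iw_b .$$
For each integer $b\ge0$, define the norm
$$\|x\|_b:=\Big(\sum_{j=0}^b w_{b-j}\,|A^jx|^p\Big)^{1/p}. \tag{4}$$
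The $j$th term measures the remainder produced at step $j$ of a burst of length $b$, multiplied by its worst amplification until the burst ends.

**Lemma 1.** The following hold, with $C$ and $\pi$ independent of $b$.

(a) For $b\ge1$, $\ \|x\|_b^p=w_b|x|^p+\|Ax\|_{b-1}^p$.

(b) $\max\{w_b^{1/p}|x|,\,|A^bx|\}\le\|x\|_b\le Cw_b|x|$, and $\|P_ax\|_b\le C\|x\|_b$.

(c) For $x\in X_a$ and integers $N,G\ge0$,
$$\|A^Nx\|_{b+G}\le\pi(N+G)\,2^{aN+\max\{a,\alpha\}G}\|x\|_b,\qquad \|x\|_b\ge\frac{2^{\max\{a,\alpha\}b}}{\pi(b)}|x| .$$

*Proof.* See Appendix A. ∎

The next lemma provides codebooks whose size does not depend on the reserve.

**Lemma 2.** Let $R>R^*$, and let $N$ be sufficiently large. For all integers $b\ge0$ and $0\le G\le rN+1$, the unit ball of $\|\cdot\|_b$ contains a set $\mathcal Q_{b,G}$ of at most $M^N$ points such that
$$\min_{q\in\mathcal Q_{b,G}}\|A^N(x-q)\|_{b+G}\le\tfrac14\quad\text{whenever }\|x\|_b\le1 .$$

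*Proof.* See Appendix B. ∎

### B. Encoding/Decoding Scheme

The construction requires the condition
$$|\lambda|<2^{-r\alpha}\quad\text{for every uncontrollable eigenvalue }\lambda\text{ of }(A,B). \tag{5}$$
Under (5) there are $K$, $\mu<2^{-r\alpha}$, and $C_K$ with $\|(A+BK)^j\|\le C_K\mu^j$ for all $j\ge0$. Also $B\neq0$, so we can fix $v$ with $|Bv|=1$.

Time is divided into *frames* $[k_l,k_{l+1})$, where $k_0=0$ and each frame ends with its $N$th delivery. Both ends keep a prediction $\xi_k$, with $\xi_0=0$. Put $e_k:=x_k-\xi_k$ and $E_l:=2^{-l}E_0$. In frame $l$, let $b:=b_{k_l}$, and let $G$ be the amount that the frame's deliveries add to the reserve. The number $G$ does not depend on the attack. The frame proceeds as follows.

1. The encoder selects $q\in E_l\mathcal Q_{b,G}$ with $\|A^N(e_{k_l}-q)\|_{b+G}\le E_l/4$. It sends the index of $q$ as $N$ symbols and repeats each symbol until it is delivered.
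2. The controller applies
$$u_k=K\xi_k+(1-\theta_k)E_l\,w_{b_k}^{-1/p}\,v,\qquad \xi_{k+1}=A\xi_k+Bu_k. \tag{6}$$
3. On observing $x_{k+1}$, the encoder decides that $\theta_k=0$ exactly when
$$|x_{k+1}-Ax_k-BK\xi_k|>\tfrac12E_l\,w_{b_k}^{-1/p}. \tag{7}$$
4. At the end of the frame, both ends add $A^{k_{l+1}-k_l}q$ to $\xi_{k_{l+1}}$.

## IV. Main Results

### A. Minimum Data Rate and DoS Tolerance

The lower bounds rest on the next lemma. It shows that safety for the whole class $\mathcal G$ constrains the trajectories of the linear plant.

**Lemma 3.** Consider an attack that delivers the first $k$ packets and blocks the next $b$. Suppose that a scheme ensures (3) under this attack, from a given $x_0$ and for every $g\in\mathcal G$. Let $(x_j)$ be the trajectory for $g=0$. If $k=0$ or $x_k\notin\{0,x_0,\dots,x_{k-1}\}$, then
$$\sum_{j=0}^bw_{b-j}|x_{k+j}|^p\le C, \tag{8}$$
where $C$ depends only on $A,p,L,\delta$. The channel alphabet may be infinite.

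*Proof.* See Appendix C. ∎

**Theorem 1.** Let Assumptions 1–3 hold, and let $R^*$ be given by (1).

(i) Suppose that $R>R^*$ and that (5) holds. There are $N$, $\bar E>0$, and $C$, all independent of $\kappa$, with the following property. For every $E_0\in(0,\bar E]$, the scheme of Section III-B stabilizes from $\{x:\|x\|_{b_0}\le E_0\}$ without acknowledgments, and
$$|x_k|+|u_k|\le CE_0\,2^{-s_k/N}. \tag{9}$$

(ii) Suppose that some scheme, possibly using acknowledgments, is safe from a set of positive volume. Then $R\ge R^*$, and (5) holds with $\le$ in place of $<$.

*Proof of (i).* Fix $N$ so large that Lemma 2 applies and $C_K\bar w\mu^N\le1/4$, where $\bar w:=w_{\lfloor rN+1\rfloor}^{1/p}$. This is possible because $\mu<2^{-r\alpha}$. We choose a constant $Q$ next, and $\bar E$ last.

We prove by induction on $l$ that the encoder has identified all losses before $k_l$ and that
$$\|e_{k_l}\|_{b_{k_l}}\le E_l,\qquad w_{b_{k_l}}^{1/p}|\xi_{k_l}|\le QE_l. \tag{10}$$
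This holds for $l=0$. Assume it for $l$, and write $E=E_l$ and $g_k=g(x_k,u_k)$. The frame is finite by Assumption 3.

*Step 1: Free responses.* There is $C_0$, depending on $N$ but not on the length of the frame, such that for all $z$ and $k_l\le i\le k\le k_{l+1}$,
$$\|A^{k-i}z\|_{b_k}\le C_0\|z\|_{b_i},\qquad\Big(\sum_{j=i}^kw_{b_j}|A^{j-i}z|^p\Big)^{1/p}\le C_0\|z\|_{b_i}. \tag{11}$$
Indeed, let $V_j:=\|A^{j-i}z\|_{b_j}^p$. At a loss, Lemma 1(a) gives $V_{j+1}=V_j-w_{b_j}|A^{j-i}z|^p$. At a delivery, Lemma 1(b),(c) give $V_{j+1}\le CV_j$. There are $N$ deliveries, so $V_j\le C^NV_i$. The sum telescopes over each of the at most $N$ runs of losses. Each of the at most $N+1$ remaining terms is bounded by the corresponding $V_j$. This proves (11).

Set $Q:=4(C_K\bar wN+C_0)$.

*Step 2: The prediction.* Within the frame, $w_{b_k}\le w_Gw_{b_i}$ for $i\le k$. Hence (6) gives, before the final correction,
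$$w_{b_k}^{1/p}|\xi_k|\le C_K\bar wE\Big(Q\mu^{k-k_l}+\sum_i\mu^{k-1-i}\Big), \tag{12}$$
where $i$ runs over the delivery times in $[k_l,k)$. There are at most $N$ of these. Therefore the sum of $w_{b_k}(|\xi_k|+|u_k|)^p$ over the frame is at most $CE^p$.

*Step 3: The state.* Let
$$S_k:=\sum_{j=k_l}^kw_{b_j}(|x_j|+|u_j|)^p,\qquad S_{k_l-1}:=0 .$$
Take $k<k_{l+1}$, and suppose that (3) holds at times $k_l,\dots,k-1$. Assumption 2 and Lemma 1(b) give
$$\sum_{i=k_l}^{k-1}\|g_i\|_{b_{i+1}}\le CS_{k-1}.$$
Inside the frame, $e_{j+1}=Ae_j+g_j$. Minkowski's inequality, (11), and Step 2 therefore yield
$$S_k^{1/p}\le C_1E+C_1S_{k-1}$$
for a constant $C_1$. Take $\bar E$ so small that $2C_1\bar E\le\delta$ and $(2C_1)^p\bar E^{p-1}\le1$. Since $w_b\ge1$, induction on $k$ gives (3) and
$$S_k^{1/p}\le2C_1E \tag{13}$$
throughout the frame.

*Step 4: Loss detection.* Steps 1–3 do not depend on the symbols sent during the frame. By (13), for small $\bar E$,
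$$|g_k|\le L(2C_1E)^p/w_{b_k}<\tfrac12Ew_{b_k}^{-1/p}.$$
The vector in (7) equals $(1-\theta_k)Ew_{b_k}^{-1/p}Bv+g_k$. The encoder thus identifies every $\theta_k$, and $q$ is received correctly.

*Step 5: End of the frame.* Suppose that the frame contains $\chi$ losses. Then $b':=b_{k_{l+1}}=b+G-\chi$, and
$$e_{k_{l+1}}=A^{N+\chi}(e_{k_l}-q)+\sum_{i=k_l}^{k_{l+1}-1}A^{k_{l+1}-1-i}g_i .$$
By Lemma 1(a), (11), and (13), for small $\bar E$,
$$\|e_{k_{l+1}}\|_{b'}\le\|A^N(e_{k_l}-q)\|_{b+G}+CE^p\le E/2 .$$
By (11), (12), and $\|q\|_b\le E$,
$$w_{b'}^{1/p}|\xi_{k_{l+1}}|\le QE/4+C_K\bar wNE+C_0E=QE/2 .$$

This completes the induction. Now (13) gives (9). Since $s_k\ge(1-\rho)k-\kappa$, the convergence is exponential. None of $N,Q,C_1,\bar E$ depends on $\kappa$.

*Proof of (ii).* Let the scheme be safe from $\mathcal X$, and take $g=0$. Let $\mathcal Z$ be the set of initial states whose loss-free trajectory hits zero or visits some point twice. For a fixed finite string of symbols, the equations $x_k=0$ and $x_k=x_j$ are affine in $x_0$. Their linear parts $A^k$ and $A^k-A^j$ are nonzero. There are countably many strings, so $\mathcal Z$ has volume zero.

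Suppose that $x_0,x_0'\in\mathcal X\setminus\mathcal Z$ produce the same first $k$ symbols. Under $\theta^{(k)}$ they receive the same inputs until the burst ends. Lemma 3 and Minkowski's inequality give
$$\|A^k(x_0-x_0')\|_{b_k}\le C .$$
We also have $|x_0-x_0'|\le2\delta$. By Lemma 1(b),(c), for every exponent $a$,
$$|P_a(x_0-x_0')|\le\pi(k)\,2^{-k[a+r\max\{a,\alpha\}]^+}.$$
Thus $\mathcal X\setminus\mathcal Z$ is covered by $M^k$ sets, each of volume at most $\pi(k)2^{-kR^*}$. Letting $k\to\infty$ gives $R\ge R^*$.

Finally, let $\ell\neq0$ be a complex row vector with $\ell A=\lambda\ell$ and $\ell B=0$. Choose $x_0\in\mathcal X\setminus\mathcal Z$ with $\ell x_0\ne0$. By (8),
$$|\lambda|^k|\ell x_0|=|\ell x_k|\le Cw_{b_k}^{-1/p}\le C2^{-r\alpha k}$$
for all $k$. Hence $|\lambda|\le2^{-r\alpha}$. ∎

**Remark 2.** We have $R^*=R_{\rm lin}$ if and only if no exponent lies in $(-r\alpha,\alpha)$. Any gap between the two is independent of $L>0$. A stable mode begins to consume bits once $r\alpha>|a_i|$. If that mode is uncontrollable, no data rate suffices for
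$$\rho>\frac{p|a_i|}{a_1+p|a_i|}.$$

### B. Largest Region of Attraction

Let $\mathcal B_\kappa:=\{x:\|x\|_{b_0}\le1\}$, where $b_0=\lfloor\kappa/(1-\rho)\rfloor$.

**Theorem 2.** Suppose that Assumptions 1–3 and (5) hold and that $R>R^*$. There are $c,C>0$, independent of $\kappa$, such that the following hold.

(i) The set $c\mathcal B_\kappa$ is a guaranteed region of attraction at rate $R$, without acknowledgments.

(ii) If any scheme, even with an infinite alphabet, is safe from a set $\mathcal X$ containing the origin, then $\mathcal X\subset C\mathcal B_\kappa$.

*Proof.* Part (i) is Theorem 1(i) with $c=\bar E$. For (ii), apply Lemma 3 with $k=0$ and $b=b_0$ to the initial states $x_0\in\mathcal X$ and $0$. No symbol arrives during the burst, so the two trajectories receive the same inputs and differ by $A^jx_0$. Minkowski's inequality gives $\|x_0\|_{b_0}\le C$. ∎

**Remark 3.** By Lemma 1(c), the width of $\mathcal B_\kappa$ along $X_a$ is
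$$2^{-\max\{a,\,a_1/p\}\,\kappa/(1-\rho)},$$
up to factors polynomial in $\kappa$. The most vulnerable states are those displaced along the fastest modes. The region also shrinks along every stable direction, with the common exponent $a_1/p$.

### C. Designs Based on a Nonlinear Model

The quantizer in [7] simulates the nonlinear plant. We now show that an approximate nonlinear model does not lower the threshold. This also shows that the lower bound is not caused by remainders with large derivatives.

**Theorem 3.** Let $f$ be $C^1$, with $f(0,0)=0$ and $\partial_xf(0,0)=A$. Suppose that Assumptions 1 and 3 hold, that $A$ has no eigenvalue on the unit circle, and that $p\ge2$ is an integer. Let $R<R^*$, and let $\delta>0$ be sufficiently small.

Then, for every $\eta>0$, every scheme, and every set $\mathcal X$ with nonempty interior, there is a $C^\infty$ map $g$ with the following properties. It vanishes near the origin, and its derivatives of orders $0,\dots,p$ are bounded by $\eta$. Moreover, the plant
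$$x_{k+1}=f(x_k,u_k)+g(x_k)$$
violates (3) for some $x_0\in\mathcal X$ and some attack $\theta^{(k)}$.

*Proof.* Fix a small $\varepsilon>0$. The constants in $O(\varepsilon)$ depend only on the exponents, $p$, and $r$. We use an inner product in which the $X_a$ are orthogonal and
$$2^{a-\varepsilon}|z|\le|Az|\le2^{a+\varepsilon}|z|\quad\text{on }X_a .$$
This changes norms only by constant factors. Take $\delta$ so small that $\|\partial_xf-A\|\le\varepsilon/2$ on the set (3). Suppose that the conclusion fails, so that (3) holds for all the perturbations in question, including $g=0$.

*Step 1: Cone estimates.* These are standard arguments from hyperbolic dynamics [14]. Let $g$ have Lipschitz constant at most $\varepsilon/2$. The difference $z_j$ of two trajectories that satisfy (3) and have the same inputs obeys $|z_{j+1}-Az_j|\le\varepsilon|z_j|$. Let $P=P_{\ge a}$ for an exponent $a$. For small $\varepsilon$, we obtain three facts.

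(a) The *$P$-cone* $\{|(I-P)z|\le|Pz|\}$ is forward invariant, because $a$ is separated from the smaller exponents. In this cone $|Pz_{j+1}-APz_j|\le2\varepsilon|Pz_j|$, and so $|Pz_{j+1}|\ge2^{a-O(\varepsilon)}|Pz_j|$.

(b) Suppose that all differences within a set of states lie in the $P$-cone. Then one step multiplies the volume of its projection under $P$ by at least $2^{\sum_{a_i\ge a}a_i-O(\varepsilon)}$. Indeed, by (a), the map $Px_{j+1}\mapsto APx_j$ is well defined and $(1+O(\varepsilon))$-Lipschitz.

(c) For $j\ne k$, we have $|z_k|\le C|z_k-z_j|$. To see this, let $W(z):=|P_{>0}z|-|P_{<0}z|$. Hyperbolicity gives $W(z_{i+1})-W(z_i)\ge c|z_i|$. Hence $2|z_k-z_j|\ge c|z_{\min\{j,k\}}|$, and the triangle inequality gives the claim.

*Step 2: Localization.* Put $d_k:=2^{-(\alpha-C_2\varepsilon)b_k}$, with $C_2$ fixed below. We claim that, for large $k$, every unperturbed trajectory from $\mathcal X$ under $\theta^{(k)}$ satisfies
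$$|x_k|\le d_k\quad\text{or}\quad|x_k-x_j|\le d_k\ \text{ for some } j\le k+b_k,\ j\ne k. \tag{14}$$
Otherwise, take a rescaled bump function $g$ supported within distance $d_k$ of $x_k$, with $g(x_k)\in X_{a_1}$ and $|g(x_k)|=c\eta d_k^p$. For small $c$ it meets the derivative bounds. Its Lipschitz constant tends to zero as $k\to\infty$.

The perturbed and unperturbed closed loops agree up to time $k$, and they have the same inputs during the burst. The states $x_{k+1},\dots,x_{k+b_k}$ also form a trajectory of $f+g$. By (a), the two trajectories end at a distance of at least
$$c\eta\,d_k^p\,2^{(a_1-O(\varepsilon))(b_k-1)}.$$
For a suitable $C_2$, independent of $\varepsilon$, this tends to infinity. That contradicts (3) and proves (14).

*Step 3: Volume.* Let $P:=P_{>-r\alpha}$ and $P':=P_{>\alpha}$. Take a disc in $\mathcal X$ that is open in a translate of the range of $P$. Split it into at most $M^k(k+b_k+1)$ classes, according to the first $k$ symbols and the alternative that holds in (14). The inputs are fixed on each class until the burst ends. We keep these inputs and replace the class by its closure, which preserves (3) and (14).

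Let $\mathcal S$ be the compact set of states reached from one class at time $k$. Its differences lie in the $P$-cone by (a), and its diameter is at most $Cd_k$ by (c).

Consider a slice of $\mathcal S$ on which $(P-P')x$ is constant. Its differences lie in the $P'$-cone, and it remains bounded for $b_k$ further steps. By (b), its projection under $P'$ has volume at most $C2^{-b_k(\sum_{a_i>\alpha}a_i-O(\varepsilon))}$. Fubini's theorem and the diameter bound give
$$\operatorname{vol}(P\mathcal S)\le C\,2^{-b_k\left(\sum_{a_i>-r\alpha}\max\{a_i,\alpha\}-O(\varepsilon)\right)}.$$
Applying (b) to the first $k$ steps shows that the class has volume at most $C2^{-k(R^*-O(\varepsilon))}$ in the disc. Hence $R\ge R^*-O(\varepsilon)$, which is false for small $\varepsilon$. ∎

**Remark 4.** Let $f$ be $C^2$, with a hyperbolic linearization satisfying Assumption 1 and (5) for $p=2$. Consider all plants with the same equilibrium and linearization that lie within $C^2$ distance $\eta$ of $f$. Theorems 1(i) and 3 show that, for every $\eta>0$, the number $R^*$ is the exact threshold for stabilizing this family within arbitrarily small neighborhoods.

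### D. Zero Input During Attacks

A *zero-input scheme* has $u_k=0$ whenever $\theta_k=1$, as in [7]. Such a scheme cannot undo an input once a burst has begun. It therefore matters which modes can be steered without exciting faster ones.

For $a\ge\alpha$, let $\mathcal V_a$ be the smallest $A$-invariant subspace containing $X_{<-r\alpha}$ and $\operatorname{im}B\cap X_{\le a}$. Define
$$R_0:=\sum_{i=1}^n[a_i+r\alpha]^++r\int_\alpha^{a_1}\operatorname{codim}\mathcal V_a\,\mathrm da. \tag{15}$$
Replacing $\mathcal V_a$ by the larger space $X_{\le a}$ turns (15) into (1). Hence $R_0\ge R^*$.

**Theorem 4.** Suppose that Assumptions 1–3 and (5) hold and that no exponent equals $-r\alpha$.

(i) If a zero-input scheme is safe from a set of positive volume, even only against the attacks $\theta^{(k)}$, then $R\ge R_0$.

(ii) If $R>R_0$, there is $\nu>0$ with the following property. For all $\kappa,\kappa_F\ge0$, some zero-input scheme with acknowledgments stabilizes from a neighborhood of the origin, against all admissible attacks that begin at most $\kappa_F+\nu k$ bursts before each time $k$.

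*Proof.* Let $\gamma_1:=\alpha$, and let $\gamma_2<\dots<\gamma_J=a_1$ be the distinct exponents above $\alpha$. Put $\mathcal W_0:=X_{<-r\alpha}$, $\mathcal W_j:=\mathcal V_{\gamma_j}$, and $n_j:=\dim\mathcal W_j-\dim\mathcal W_{j-1}$. By (5), $\mathcal W_J=\mathbb R^n$. Thus
$$R_0=\sum_{a_i>-r\alpha}a_i+r\sum_{j=1}^J\gamma_jn_j. \tag{16}$$

(i) Consider loss-free trajectories for $g=0$ that start in the safe set and outside the null set $\mathcal Z$ from the proof of Theorem 1. The input vanishes during a burst, so Lemma 3 gives $\|x_k\|_{b_k}\le C$ for all $k$. By Lemma 1,
$$|x_k|\le C2^{-r\alpha k},\qquad|P_{\ge\gamma_j}x_k|\le\pi(k)2^{-r\gamma_jk}.$$
Let $\Pi_j$ be the quotient map modulo $\mathcal W_{j-1}$. We claim that
$$|\Pi_jx_k|\le\pi(k)2^{-r\gamma_jk},\qquad j=1,\dots,J. \tag{17}$$

The case $j=1$ is immediate. For $j\ge2$, we have $\ker(P_{\ge\gamma_j}B)\subset\ker(\Pi_jB)$. Therefore
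$$|\Pi_jBu_k|\le C|P_{\ge\gamma_j}(x_{k+1}-Ax_k)|\le\pi(k)2^{-r\gamma_jk}.$$
The map $\bar A$ induced by $A$ on the quotient has all exponents above $-r\alpha$. Hence $\bar A^{-i}\Pi_jx_{k+i}\to0$ as $i\to\infty$, and
$$\Pi_jx_k=-\sum_{i\ge0}\bar A^{-i-1}\Pi_jBu_{k+i}.$$
This proves (17).

In a basis adapted to the $\mathcal W_j$, (17) confines $\Pi_1x_k$ to a box of volume $\pi(k)2^{-rk\sum_j\gamma_jn_j}$. For each string of $k$ symbols, the map $\Pi_1x_0\mapsto\Pi_1x_k$ is affine and multiplies volume by $2^{k\sum_{a_i>-r\alpha}a_i}$. By (16), the projected initial set has volume at most $M^k\pi(k)2^{-kR_0}$. This volume is positive, so $R\ge R_0$.

(ii) *Step 1: Scaling.* Choose state coordinates adapted to $\mathcal W_1\subset\dots\subset\mathcal W_J$, and input coordinates adapted to the subspaces $\{u:Bu\in X_{\le\gamma_j}\}$. Then $A$ and $B$ are block upper triangular, possibly with empty blocks. Let $A_{\rm d},B_{\rm d}$ be their block diagonal parts.

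The $j$th block of $A_{\rm d}$ has exponents at most $\gamma_j$. By the definition of $\mathcal W_j$, the $j$th diagonal pair is controllable for $j\ge2$. The uncontrollable exponents of the first pair are below $-r\alpha$.

Let $D$ multiply the $j$th state block and the $j$th input block by $2^{(1+\varepsilon)\gamma_j}$. Put $F:=D^rA_{\rm d}$ and $H:=D^rB_{\rm d}$. For small $\varepsilon>0$:

- $D^{-1}A_{\rm d}$ is Schur stable;
- $F+H\tilde K$ is Schur stable for some $\tilde K$;
- the positive exponents of $F$ sum to less than $R$, by (16).

Let $\beta_k:=\bar\beta+\kappa/(1-\rho)+rs_k-\chi_k$, so that $\beta_k\ge\bar\beta$. Define $\tilde x_k:=D^{\beta_k}x_k$ and $\tilde u_k:=D^{\beta_k}u_k$. Then
$$\tilde x_{k+1}=\begin{cases}F\tilde x_k+H\tilde u_k+\tilde g_k,&\theta_k=0,\\ D^{-1}A_{\rm d}\tilde x_k+\tilde g_k,&\theta_k=1,\end{cases}$$
where $\tilde g_k$ collects the off-diagonal blocks and the remainder. Block $(i,j)$, with $i<j$, carries the factor $2^{-(1+\varepsilon)(\gamma_j-\gamma_i)\beta_k}$. Since $\gamma_J=p\gamma_1$, the remainder contributes at most $C(|\tilde x_k|+|\tilde u_k|)^p$. For any $\eta>0$, we therefore have
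$$|\tilde g_k|\le\eta(|\tilde x_k|+|\tilde u_k|), \tag{18}$$
provided that $\bar\beta$ is large and the scaled signals lie in a small ball.

*Step 2: Coding.* Choose $N$ so large that $\|(F+H\tilde K)^N\|\le1/4$ and that the unit ball contains a codebook of at most $M^N$ points with $\min_q|F^N(e-q)|\le1/4$ for all $|e|\le1$. Such a codebook exists by the covering argument of Appendix B, applied to the spectral subspaces of $F$. Put $Q:=4\|F^N\|$.

We use frames of $N$ deliveries. At the start of each frame we maintain $|\tilde x-\xi|\le E$ and $|\xi|\le QE$, beginning with $\xi=0$ and $E=E_0$. The encoder sends a codeword $q$ with $|q|\le E$ and $|F^N(\tilde x-\xi-q)|\le E/4$. Until the first loss of the frame, the controller applies $\tilde u=\tilde K\xi$ and updates $\xi$ by $F+H\tilde K$. From that loss to the end of the frame, it applies zero input.

For small $\eta$, every loss step contracts a fixed norm, by (18). Hence the scaled signals are bounded by $C_3E$ up to and including the end of the frame, where $C_3\ge1$ is independent of $\eta$ and $\kappa$. There are two cases.

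- After a frame without losses, add $F^Nq$ to $\xi$ and halve $E$. The new error is at most $E/4+C\eta E\le E/2$ for small $\eta$. The new $|\xi|$ is at most $QE/4+\|F^N\|E=QE/2$.
- After any other frame, set $\xi=0$ and replace $E$ by $C_3E$.

Both cases preserve the two bounds. Each burst lies within one frame, and $k_l\le(lN+\kappa)/(1-\rho)$. The value of $E$ in frame $l$ is therefore at most
$$2^{-l}(2C_3)^{\kappa_F+\nu(lN+\kappa)/(1-\rho)}E_0 .$$
This decays exponentially for a small $\nu$ that is independent of $\kappa$ and $\kappa_F$. A small $E_0$ then keeps all signals in the region where (3) and (18) hold. ∎

**Remark 5.** For a single input, (5) gives $\operatorname{im}B\cap X_{\le a}=\{0\}$ for $a<a_1$. Hence
$$R_0=\sum_{a_i>-r\alpha}(a_i+ra_1).$$
Unlike $R^*$, this function of $\rho$ jumps whenever a stable mode enters the sum.

## V. Example

Consider a frictionless pendulum on a cart, sampled around the upright position. Its linearization is controllable, has one input, and has exponents $a,0,0,-a$ for some $a>0$. We allow remainders of order $p=2$. Then
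$$R_{\rm lin}=(1+r)a,\qquad R^*=\big(1+2r+[r/2-1]^+\big)a .$$
The zero-input rate is $R_0=(1+3r)a$ for $r<2$ and $R_0=4ra$ for $r>2$.

| $\rho$ | $R_{\rm lin}/a$ | $R^*/a$ | $R_0/a$ |
|---|---|---|---|
| 0.2 | 1.25 | 1.5 | 1.75 |
| 0.5 | 2 | 3 | 4 |
| 0.8 | 5 | 10 | 16 |
| 0.9 | 10 | 22.5 | 36 |

The two neutral modes consume bits at every positive attack level, and the stable mode does so for $\rho>2/3$. At $\rho=0.8$, a channel sized by the linear formula has half the required capacity.

Now add an uncontrollable stable mode with exponent $-a/10$. It leaves $R_{\rm lin}$ unchanged. By Theorem 1, however, a sufficiently fast channel gives stabilization for $\rho<1/6$, and no finite-rate channel does for $\rho>1/6$.

## VI. Conclusion

Under a cumulative DoS budget, the data rate needed for guaranteed local stabilization depends on the order of the model error as well as on the linearization. We have found this rate and the tolerable attack level, and we have determined the largest guaranteed region of attraction up to constant factors. For zero-input schemes we have found the rate in the limit of infrequent bursts.

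We have not decided the cases of equality, or the zero-input rate at a prescribed burst frequency. It also remains open whether $R^*$ is achievable around a nonlinear nominal model when $p>2$. The computational cost of the codebooks has not been considered.

## Appendix A: Proof of Lemma 1

Part (a) follows by separating the term $j=0$ in (4). The lower bounds in (b) come from the terms $j=0$ and $j=b$. For the upper bound, $w_j\le2^{-a_1(b-j)}w_b$ gives
$$\sum_{j=0}^bw_{b-j}\|A^j\|^p\le Cw_b^p\sum_{i\ge0}w_i2^{-pa_1i}.$$
The series converges because $p>1$. The bound for $P_a$ holds because $P_a$ commutes with $A$.

For (c), let $A_a$ be the restriction of $A$ to $X_a$. Then $\|A_a^{\pm i}\|\le\pi(i)2^{\pm ai}$. For $x\in X_a$, we have $\|A^Nx\|_{b+G}\le\|A_a^N\|\,\|x\|_{b+G}$. Splitting the sum at $j=b$ gives
$$\|x\|_{b+G}^p\le w_G\|x\|_b^p+\sum_{i=1}^Gw_{G-i}\|A_a^i\|^p|A^bx|^p\le\pi(G)\,2^{\max\{a_1,pa\}G}\|x\|_b^p .$$
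This proves the first inequality. The second follows from (b) and $|A^bx|\ge|x|/\|A_a^{-b}\|$. ∎

## Appendix B: Proof of Lemma 2

In any normed space of dimension $n'$, a ball of radius $C$ is covered by at most $(1+2C/t)^{n'}$ balls of radius $t$. This follows by comparing volumes for a maximal $t$-separated set.

If $\|x\|_b\le1$, then $\|P_ax\|_b\le C$. Cover this ball of $X_a$ by $\|\cdot\|_b$-balls of radius
$$t_a:=\big(8n\,\pi(N+G)\,2^{aN+\max\{a,\alpha\}G}\big)^{-1},$$
with $\pi$ from Lemma 1(c). Sums of these balls, one for each exponent, cover the unit ball. Each sum has diameter at most $1/4$ in the norm $x\mapsto\|A^Nx\|_{b+G}$. Since $G\le rN+1$, the number of sums is at most
$$\prod_a(1+2C/t_a)^{\dim X_a}\le\pi(N)2^{NR^*},$$
uniformly in $b$ and $G$. This is at most $M^N$ for large $N$. Choose one point of the unit ball in each sum that meets it. ∎

## Appendix C: Proof of Lemma 3

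There is a real unit row vector $\ell$ with $|\ell A^i|\ge2cw_i$ for all $i\ge0$. To obtain it, normalize the real part of a left generalized eigenvector of rank $d$ for an eigenvalue of modulus $|\lambda_1|$, chosen real if the eigenvalue is real.

Put $h:=k+b$. The inputs $u_k,\dots,u_{h-1}$ are determined by the symbols sent before time $k$. We construct a sequence
$$y_k=x_k,\qquad y_{t+1}=Ay_t+Bu_t+v_t\quad(k\le t<h).$$
If $y_t=0$, set $v_t=0$. Otherwise, choose $v_t$ in the nonempty open set
$$\big\{v:\ |v|<L|y_t|^p,\ \ \ell A^{h-1-t}v>cL\,w_{h-1-t}|y_t|^p\big\}$$
so that $y_{t+1}$ differs from $0$, from $x_0,\dots,x_{k-1}$, and from $y_k,\dots,y_t$. By the hypothesis on $x_k$, the nonzero $y_t$ are then distinct and differ from $x_0,\dots,x_{k-1}$.

Place bump functions with small disjoint supports at the nonzero $y_t$, $t<h$. This gives a smooth, time-invariant $g=g(x)$ with
$$|g(x)|\le L|x|^p,\qquad g(y_t)=v_t,\qquad g(x_j)=0\ \text{ for } j<k .$$
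Thus $g\in\mathcal G$. Its closed-loop trajectory is $x_0,\dots,x_{k-1},y_k,\dots,y_h$, because the symbols delivered before the burst are unchanged. Both plants satisfy (3), so
$$2\delta\ge\ell(y_h-x_h)=\sum_{t=k}^{h-1}\ell A^{h-1-t}v_t\ge cL\,S,\qquad S:=\sum_{t=k}^{h-1}w_{h-1-t}|y_t|^p .$$
Hence $S\le C$, and
$$\sum_{t=k}^hw_{h-t}|y_t|^p\le w_1S+\delta^p\le C .$$
Finally, $y_t-x_t=\sum_{i=k}^{t-1}A^{t-1-i}v_i$. Minkowski's inequality and Lemma 1(b) give
$$\Big(\sum_{t=k}^hw_{h-t}|y_t-x_t|^p\Big)^{1/p}\le\sum_{i=k}^{h-1}\|v_i\|_{h-1-i}\le CLS\le C .$$
The last two estimates imply (8). ∎
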